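# Pattern Search with Faulty Comparisons: The Optimal Complexity Exponent

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Pattern search with simple decrease needs only to know which of two points is better. We study such methods in a manager-worker setting where an adversary may falsify a known fraction ρ of a fixed budget of comparisons. The goal is to visit an ε-stationary point of an unconstrained function that is bounded below and has a gradient with known Lipschitz constant. For ρ < 1/3, we give a randomized asynchronous pattern search whose cost is polynomial in the dimension and grows as ε^{−2(1−ρ)/(1−3ρ)−o(1)}. In dimensions of order at least log²(1/ε), no method whose failure probability tends to zero has a smaller exponent. In the same setting, no finite exponent is possible for ρ ≥ 1/3. In contrast, if workers report numerical values and the initial value is trusted, the order ε^{−2} is attainable for every ρ < 1/2.

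**Keywords:** pattern search, direct search, asynchronous parallel optimization, fault tolerance, comparison oracle, worst-case complexity.

## 1. Introduction

Asynchronous parallel pattern search (APPS) was designed to keep working on unreliable machines [8]. In Kolda's manager-worker version [10], fault tolerance rests on a checkpoint that holds the best point and its function value. That method has two variants. Sufficient decrease uses numerical function values, whereas simple decrease uses only comparisons. The convergence theorems in [10] are the same for both.

Those papers deal with processes that crash or run slowly. We ask what happens when a worker can return a wrong answer without being noticed. The value in the checkpoint then becomes important. One correct value measures all the progress made since the start. One correct comparison says only that some progress was made, and a long chain of comparisons can be invalidated by a single false link.

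We determine the cost of this difference. Let L be a Lipschitz constant of the gradient, let F bound the initial optimality gap, and set

$$T=\frac{LF}{\varepsilon^2},\qquad \alpha(\rho)=\frac{1-\rho}{1-3\rho}.$$

Suppose there are n variables and w workers, and that at most a fraction ρ of the reports are false.

- If ρ < 1/3 and a > α(ρ), then O(w(nT)^a) comparisons suffice to visit an ε-stationary point with high probability (Theorem 5.5).
- If 0 < ρ < 1/3 and a < α(ρ), then every method using at most T^a comparisons fails with probability bounded away from zero. For ρ ≥ 1/3, this holds for every a. Here T is large and n is at least a constant times log² T (Theorem 5.6).
- If reports are numerical and the initial function value is trusted, then O((n+w)T) reports suffice for every ρ < 1/2 (Theorem 5.7).

For example, when one report in five may be false, the optimal exponent of 1/ε for comparisons is 4, while values still achieve 2. The methods are given ρ, L, ε, and the budget. We count reports, not the manager's arithmetic.

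Section 2 states the model and reviews related work. The algorithm is given in §3 and illustrated in §4. The analysis is in §5, and §6 discusses its limits. Numerical reports are treated in Appendix A.

Throughout, the problem is

$$\min_{x\in\mathbb R^n} f(x),\tag{1.1}$$

with starting point x₀. A point x is *ε-stationary* if ‖∇f(x)‖ ≤ ε. We assume T ≥ 1.

## 2. Review of Search with Faults

### 2.1. The manager-worker model

We make one assumption on the objective.

> ASSUMPTION 1. The gradient ∇f is Lipschitz continuous on ℝⁿ with constant L, and f(x₀) − inf f ≤ F.

The function is fixed before the manager makes any random choices. Each of the w workers holds one job at a time. A job is a pair (x, y), and its *report* is a yes or no answer to the question whether f(x) < f(y). A worker that reports receives a new job.

An adversary chooses which worker reports next and what it says. The adversary knows f and the entire past, but not the manager's future random choices. Delays are unbounded, and some jobs may never finish. The run ends after N reports, where N is known in advance.

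> CONDITION 1. At most ρN of the N reports are false.

The *visited* points are x₀ and the points in the N reported pairs. A method *succeeds* if it visits an ε-stationary point. This corresponds to the usual best-iterate criterion for direct search. We do not ask the method to identify that point, since comparisons are unchanged by an increasing transformation of f.

### 2.2. Known results

Without faults, deterministic direct search with sufficient decrease takes O(n²ε⁻²) evaluations [16]. Random directions reduce this to O(nε⁻²) [6], even when only comparisons are used [2]. Random errors have been studied for comparisons [9, 12] and for values and gradients [13]. Those analyses use probabilistic guarantees on individual answers, which Condition 1 does not provide.

Condition 1 comes from the Rényi–Ulam game of searching with lies; see [11]. A threshold of 1/3 also occurs when searching for a number [14].

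Several of our tools have precedents. Deleting the edges of a few length scales to reduce the depth of a graph is due to Valiant [15]. Log-uniform edge lengths are used to resist such deletions in [1]. The Fourier analysis of orderings in §5.1 is close to work on the maximum acyclic subgraph problem [4, 7]; here we need the sharp leading constant.

The construction in §5.2 applies the gated chains of [3] recursively. Lower bounds in fixed dimension appear in [17]. Our construction is designed to keep the gradient norm within a narrow range, which the reduction in §5.4 requires.

## 3. Pattern Search with an Archive

The algorithm replaces the single checkpoint by an archive C₁, C₂, …. Each entry is a list of J equally spaced points on a line. A new entry must be reported better than x₀ and better than earlier entries of many different ages.

Fix ρ < 1/3 and a > α(ρ). Choose κ with 1/a < κ < 1/α(ρ). Then choose a rational β ∈ (ρ, 1/3) close enough to ρ that

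$$\theta:=\max\{1-2\beta,\ \beta+(1-\beta)\kappa\}<1-2\rho .\tag{3.1}$$

Note that θ > 1/3. Put δ = (1−2ρ−θ)/10 and X = N/w. Let K be the least integer at least (ln X)⁶ for which K₀ = βK/(1−β) is an integer. Set

$$J=\lceil1/\delta\rceil,\quad M=(K+K_0)J,\quad V=JM,\quad E=\lceil 6wV/\delta\rceil,\quad Q=EV,$$

$$R=\lfloor N/Q\rfloor,\quad H=\lfloor\delta R\rfloor,\quad \tau=\frac{\delta\varepsilon}{M\sqrt n},\quad \Delta=\frac{\tau}{2LJ}.$$

As X → ∞, both M and Q/w are polylogarithmic in X. Hence R and H are X^{1−o(1)}. The *lags* ℓ₁, …, ℓ_K ∈ {1, …, H} are supplied by Lemma 5.1.

---

**Initialization.** For s ≤ 0, let C_s consist of J copies of x₀. Set t = 1.

**Iteration.** Perform R rounds, as follows.

STEP 1. Form the *pool* of M points by listing $C_{t-\ell_1},\dots,C_{t-\ell_K}$ and K₀ copies of C₀.

STEP 2. Draw a uniformly random unit vector d. The *trial points* are z + jΔd, for z in the pool and integers |j| ≤ J. Number them, treating repeated points as distinct. Start with an empty stock of arrows.

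STEP 3. Collect Q reports, ignoring those on jobs from earlier rounds. Each job is a pair (u, v) of trial points with u numbered first. Record "yes" as an arrow u → v and "no" as v → u. After each report, repeatedly apply the first applicable rule below.

- (a) Remove a directed cycle of length two or three.
- (b) Remove two arrows leading from some z + jΔd, with |j| < J, to its two neighbors on that line.
- (c) If every pair of trial points carries an arrow, remove a *certificate*, defined below.

When no rule applies, give each free worker a pair that carries no arrow.

STEP 4. Draw i uniformly from {1, …, E}. If the round produced at least i certificates, let C_t be the list of the ith certificate and increase t by one.

FIG. 3.1. *Pattern search with an archive. The last N − RQ reports are ignored.*

---

When rule (c) applies, the arrows form a tournament with no directed triangle, so they define a linear order. Let z be the first pool point in that order. Since rule (b) does not apply, a neighbor of z precedes z, say z + Δd. For the same reason, z + 2Δd precedes z + Δd, and so on.

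Thus one of the two lists (z ± jΔd), j = 1, …, J, precedes the entire pool. A certificate consists of this list together with one arrow from each of its points to each pool point. It uses V arrows, so a round produces at most E certificates.

A pair is assigned only when it carries no arrow, so it never carries more than w arrows. There are at most 3V trial points. At most w reports in a round belong to earlier rounds. Therefore, in each round,

$$\#\{\text{reports ignored or left in the stock}\}\le 6wV^2\le\delta Q.\tag{3.2}$$

## 4. An Illustrated Example

This section motivates the exponent and is not used in the proofs. Suppose that the archive has R entries, each reported better than its predecessors. Suppose also that there is room for only R^κ distinguishable levels below f(x₀). The lags are roughly log-uniform. Consider two explanations of the reports.

In the first, the search stays at each level for R^{1−κ} entries. A fraction of about 1−κ of the lags is shorter than this. At those lags the two lists cover the same range of values, so about half of the arrows between them are false. The false fraction is about (1−β)(1−κ)/2.

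In the second, early faults lift the search far above f(x₀), after which it really descends. Nearly all arrows between entries are correct, but the arrows to x₀ are false. The false fraction is about β.

To exclude both explanations we need β > ρ and (1−β)(1−κ)/2 > ρ. This is possible exactly when κ < 1/α(ρ). We show next that the adversary has no better explanation, and that a mixture of these two works against every method.

## 5. Complexity Theory

The upper bound rests on §5.1, and the lower bound on §5.2 and §5.3. The theorems are assembled in §5.4. Auxiliary notation is local to each subsection.

### 5.1. Bounding the score of the archive

Define

$$\sigma=\max_{x\in\mathbb R}\Big|\frac1K\sum_{k=1}^K\sin(\ell_kx)\Big|.$$

**LEMMA 5.1.** *If K ≥ (ln H)⁶, the lags can be chosen so that σ ≤ (π/2 + o(1))/ln H as H → ∞.*

*Proof.* Give ℓ ∈ {1, …, H} the weight p_ℓ = (1 − ℓ/(H+1))/ℓ. The weights sum to at least ln H − 1. The sum Σ p_ℓ sin(ℓx) is a Fejér mean of the function (π−x)/2 on (0, 2π), so its absolute value is at most π/2.

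Draw the K lags independently, with probabilities proportional to p_ℓ. Take a grid of spacing H⁻² in [0, 2π]. By Hoeffding's inequality, the empirical mean of sin(ℓx) is within (ln H)⁻² of its expectation at every grid point, except with probability O(H² exp(−(ln H)²/2)). This probability is less than one for large H. Both means are H-Lipschitz in x, which extends the bound to all x. □

For points y and z, put s(y,z) = 1 if f(y) ≤ f(z), and s(y,z) = −1 otherwise. The *score* of a certificate is the average of s(y,z) over its arrows y → z. Let s_t be the score of the certificate archived as C_t. A list is *γ-separated* if its function values differ pairwise by at least γ.

**LEMMA 5.2.** *Let γ > 0 and m = ⌊F/γ⌋ + 1, and suppose that (2/π)σ(2 + ln m) ≤ κ. If the archive has r entries, of which b are not γ-separated, then*

$$\sum_{t=1}^r (s_t-\theta)\le H+r/J+b.$$

*Proof.* Call y *high* if f(y) > f(x₀), and *low* otherwise. Let h_t be the fraction of high points in C_t. A low point has a level

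$$q(y)=\lfloor (f(x_0)-f(y))/\gamma\rfloor\in\{0,\dots,m-1\}.$$

In all cases,

$$s(y,z)\le \mathbf 1_{y,z\text{ low}}\Big(\operatorname{sign}(q(y)-q(z))+\mathbf 1_{q(y)=q(z)}\Big)+\mathbf 1_{z\text{ high}}.\tag{5.1}$$

We average (5.1) over y ∈ C_t, z ∈ $C_{t-\ell_k}$, and k, and then sum over t. Terms with t ≤ ℓ_k contribute at most H in total, and we omit them from now on. The last term of (5.1) contributes at most Σh_t. The low points of a γ-separated list have distinct levels, so the equality term contributes at most r/J + b.

For the sign term, the discrete sine transform gives, for integers |u| < m,

$$\operatorname{sign}(u)=\sum_{\substack{0<j<m\\ j\text{ odd}}}c_j\sin\frac{\pi ju}{m},\qquad c_j=\frac2m\cot\frac{\pi j}{2m}.$$

Since 0 < c_j ≤ 4/(πj), we have Σc_j ≤ (2/π)(2 + ln m). Fix j and put

$$a_t=\frac1J\sum_{y\in C_t\text{ low}}e^{\mathrm i\pi jq(y)/m}\quad(1\le t\le r),$$

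with a_t = 0 for all other t. The contribution of the jth sine is

$$\frac1K\sum_k\operatorname{Im}\sum_t a_t\overline{a_{t-\ell_k}}
=\frac1{2\pi}\int_0^{2\pi}\Big|\sum_ta_te^{-\mathrm itx}\Big|^2\,\frac1K\sum_k\sin(\ell_kx)\,dx .$$

By Parseval's identity this is at most σΣ|a_t|² ≤ σΣ(1−h_t). The sign term therefore contributes at most κΣ(1−h_t).

The K₀ copies of C₀ form a fraction β of the pool, and their average score against C_t is 1−2h_t. Consequently Σs_t is at most H + r/J + b plus

$$\sum_t\Big[\beta(1-2h_t)+(1-\beta)\big(\kappa(1-h_t)+h_t\big)\Big].$$

Each summand equals (1−h_t)(β + (1−β)κ) + h_t(1−2β), which is at most θ. □

### 5.2. A function that is slow to descend

For the lower bound, the adversary will answer according to a decoy function h. The decoy must prevent any method from skipping ahead.

**LEMMA 5.3.** *There is an absolute constant c₀ with the following property. Let B ≥ 2 be even, let D, m ≥ 1 be integers, and put Λ = (21B+2)^D. There are a fixed point x₀ and a random smooth function h on ℝ^{BDm} such that:*

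*(a) h ≥ −Λ and −2 ≤ h(x₀) ≤ 0;*

*(b) ‖∇h‖² and ‖∇²h‖ are at most $c_0^DB^2$ everywhere;*

*(c) if a randomized procedure evaluates h at fewer than (B/2)^D adaptively chosen points, then ‖∇h‖ ≥ 1/5 at all of them, except with probability at most $2B^{2D}2^{-m}$.*

*Proof.* **Construction.** Fix smooth nonincreasing functions ψ, ζ, η on [0, ∞), constant near zero, and a smooth nonincreasing function Θ on ℝ. All four take values in [0,1], and we require the following.

- ψ ≥ 9/10 on [0, 1/4], ψ′ ≤ −1 on [1/4, 3/8], and ψ = 0 on [1/2, ∞).
- ζ = 1 on [0, 1/4], ζ = 0 on [3/8, ∞), and |ζ′| ≤ 10.
- η has compact support, and η′ ≤ −1/5 on [1/4, 4].
- Θ = 1 on (−∞, −3/4] and Θ = 0 on [−1/2, ∞).

Also fix a smooth ω with ω = 0 on [0,2], 0 ≤ ω′ ≤ 1, and ω′ = 1 on [3, ∞).

Put A_j = (21B+2)^j. We define h_j = W_j − u_j recursively, where W_j ≥ 0 is deterministic and 0 ≤ u_j ≤ A_j. At level zero there are no variables, W₀ = 0, and u₀ = 1.

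At level j ≥ 1, write r = A_{j−1}. The variables are blocks z₁, …, z_B ∈ ℝ^m, said to have *scale* r, together with the variables y of level j−1. Take B independent copies h⁽ⁱ⁾ = W_{j−1} − u⁽ⁱ⁾ of h_{j−1}. Take independent *keys* v_i, uniform in the ball of radius r about the origin of ℝ^m. Set

$$t_i=\|z_i-v_i\|/r,\qquad \chi_i=(1-\zeta(t_i))\prod_{k<i}\zeta(t_k),$$

$$W_j=W_{j-1}(y)+r\sum_i\omega(\|z_i\|/r),$$

$$u_j=21r\sum_i\psi(t_i)+\sum_i\chi_i\Big[u^{(i)}(y)+r\,\Theta\big(h^{(i)}(y)/r\big)\,\eta(t_i)\Big].\tag{5.2}$$

The χ_i are nonnegative with sum at most one, and each bracket lies in [0, 2r]. Hence 0 ≤ u_j ≤ A_j. We take h = h_D.

A point *touches* v_i if t_i < 1/2. Since B is even, (5.2) shows that for j ≥ 1,

$$h_j<-A_j/2\ \Longrightarrow\ \text{at least }B/2\text{ of }v_1,\dots,v_B\text{ are touched}.\tag{5.3}$$

Let every block of x₀ have norm twice its scale. Then x₀ touches no key, and the Θ factors vanish there above level one. So u_D(x₀) ≤ 2 and W_D(x₀) = 0, which proves (a).

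**Derivative bounds.** Let G_j and H_j bound the gradients and Hessians of both h_j and W_j. The last sum in (5.2) is affine in each ζ(t_k), its weights sum to at most one, and r ≥ 1. Differentiation therefore gives, with an absolute constant C,

$$G_j\le C(G_{j-1}+B),\qquad H_j\le C(H_{j-1}+G_{j-1}^2+BG_{j-1}+B^2).$$

This proves (b).

**The gradient is large.** We show by induction that

$$h_j>-\tfrac34A_j\ \Longrightarrow\ \|\nabla h_j\|\ge\tfrac15 .\tag{5.4}$$

For j = 0 the statement is vacuous. For j ≥ 1 there are three cases.

First suppose that some t_k lies in [1/4, 3/8]. Then ‖z_k‖ < 2r, so W_j is locally independent of z_k. The derivative of the last sum in (5.2) with respect to ζ(t_k) has absolute value at most 2r. Thus ∂u_j/∂t_k ≤ −21r + 20r = −r, and the gradient in z_k has norm at least one.

Next suppose that no t_k lies in that interval and that some t_i exceeds 3/8. Take the first such i. Locally,

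$$h_j=h^{(i)}(y)-r\,\Theta(h^{(i)}(y)/r)\,\eta(t_i)+r\sum_k\big[\omega(\|z_k\|/r)-21\psi(t_k)\big].$$

If h⁽ⁱ⁾(y) > −3r/4, the gradient in y is (1 − Θ′η)∇h⁽ⁱ⁾, which has norm at least 1/5 by induction. Otherwise Θ = 1, and the derivative in z_i along e = (z_i−v_i)/‖z_i−v_i‖ is

$$-\eta'(t_i)-21\psi'(t_i)+\omega'(\|z_i\|/r)\,z_i^Te/\|z_i\|.$$

All three terms are nonnegative. If t_i ≤ 4, the first is at least 1/5. If t_i > 4, then ‖z_i‖ > 3r and the third is at least 1/2.

Finally suppose that all t_k < 1/4. Locally h_j = W_{j−1}(y) − 21rΣψ(t_k), and the hypothesis of (5.4) forces W_{j−1}(y) > r. If every block of y had norm at most three times its scale, then W_{j−1}(y) ≤ B(A₀ + ⋯ + A_{j−2}) ≤ r. So some block is larger, and the gradient in that block has norm one. This proves (5.4).

**Descent is slow.** Arrange the keys in a tree, in which the children of v_i are the top-level keys of h⁽ⁱ⁾. Add a root at level D+1. At a given point, the root is *active*, and a key is active if its parent is active and all its earlier siblings are touched. An active node is *exposed* if it has level one or if at least B/2 of its children are touched. By (5.2) and (5.3), the value of h at a point is determined by the identities and positions of the keys touched or exposed there.

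Consider an idealized run, in which each value is computed as if the point could touch only keys exposed at earlier points. Conditional on the history of that run, the unexposed keys remain independent and uniform. The next point touches any given one of them with probability at most 2^{−m}. The real and idealized runs agree until such a touch occurs, and there are at most 2B^D keys. So, except with the probability stated in (c), every touched key was exposed strictly earlier.

On this event, we claim that at least (B/2)^{j−1} evaluations occur from the first activation of a level-j node through its first exposure, inclusive. This is clear for j = 1. For j > 1, exposure requires that a child of index at least B/2 was exposed earlier. No child is active before its parent is, and each later child first becomes active after the preceding child was exposed. Adding the B/2 disjoint periods proves the claim.

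In particular, the root is not exposed in fewer than (B/2)^D evaluations. Now (5.3) and (5.4) give (c). □

### 5.3. Distorting the scale of values

The true objective will be a distortion of h that has a much smaller optimality gap.

A *profile* is a pair of functions φ: ℝ → ℝ and b: ℝ → [0, ∞) such that, at every s, either φ′(s) ≥ 1 or b(s) ≥ 1. It *preserves* a pair s ≤ t if b(s) = b(t) = 0 and either s = t or φ(s) < φ(t).

**LEMMA 5.4.** *Let 0 < ν < 1 and ρ′ > ν/(2+ν). There is a constant C such that, for all large Λ, some random profile has the following properties.*

*(a) The functions φ′, b, and b′ are bounded by C and are C-Lipschitz.*

*(b) φ ≥ 0 on [0,2], and φ ≤ CΛ^{1−ν} ln Λ on (−∞, Λ].*

*(c) Each fixed pair s ≤ t ≤ Λ is preserved with probability at least 1−ρ′.*

*Proof.* Put Φ = Λ^{1−ν}, and fix a small δ with 0 < 2δ < 1−ν. Call a pair *long* if t > Φ and s < t/2, and *short* otherwise. Let U and U′ be independent and uniform on [0,1]. We mix two profiles.

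**The climbing profile.** Let c_k = 2Φe^{(k+U)/δ} for k ≥ 0. Fix a smooth nondecreasing g with g = 0 on (−∞,1] and g = 1 on [2,∞). Fix a smooth b₁ ≥ 0 that equals one on [1,2] and is supported in [1/2,4]. Set

$$\varphi(s)=s-\sum_k2c_{k+1}\,g(s/c_k),\qquad b(s)=\sum_kb_1(s/c_k).$$

This is a profile satisfying (a). Since φ ≤ 0 on each interval [2c_k, 2c_{k+1}], it also satisfies (b).

Pairs with t ≤ Φ are preserved. Any other short pair is preserved unless some c_k lies in [t/8, 2t]. This has probability at most δ ln 16 < 3δ.

**The oscillating profile.** Fix a smooth 1-periodic S: ℝ → [0,1] with S(x) = x on [δ, 1−δ]. Fix a smooth 1-periodic b₀ ≥ 0 that equals one within δ of the integers and vanishes at distance at least 2δ from them.

Independently, draw P log-uniformly from [1,Λ] and p log-uniformly from [1,Λ^δ]. Put A = min(P,Φ). Let λ(s) = 8s for s ≤ 0, and λ(s) = 8Φ ln(1+s/Φ) for s ≥ 0. Set

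$$\varphi(s)=\lambda(s)+A\,S(s/P+U)+p\,S(s/p+U'),$$

$$b(s)=b_0(s/P+U)+b_0(s/p+U').$$

This is again a profile satisfying (a) and (b).

Except with probability 16δ, all four arguments of S for the pair are at distance at least 2δ from the integers. Then b(s) = b(t) = 0, which settles the case s = t. For ℓ = t−s > 0, on the same event,

$$\varphi(t)-\varphi(s)=D_0+D_1+D_2 .$$

Here D₀ = λ(t)−λ(s) ≥ 4ℓΛ^{−ν}. With braces denoting fractional part, D₁ = A({t/P+U} − {s/P+U}). Given P, this is negative with probability {ℓ/P}, and otherwise equals A{ℓ/P}. The term D₂ is defined in the same way, with p in place of both A and P, and U′ in place of U.

We have |D₁| + |D₂| ≤ 2Φ. If the pair is long, then D₀ ≥ 8Φ ln(4/3) > 2Φ, so the sum is positive. It is also positive if ℓ > Λ.

For the remaining pairs, put μ = max(0, log_Λ ℓ). We use the bounds

$$\int_0^Y\{x\}\frac{dx}x\le\tfrac12\max(0,\ln Y)+2,\qquad \int_{Y_1}^{Y_2}\{x\}\frac{dx}x\le\tfrac12\ln\frac{Y_2}{Y_1}+2.\tag{5.5}$$

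They hold because the integral over (0,1) equals one, while {x} − 1/2 has a primitive of oscillation 1/8. The second bound gives Pr(D₂ < 0) ≤ 1/2 + o(1).

Discard the event P ≤ Λ^{2δ}, which has probability 2δ. Now p ≤ Λ^{−δ}A. If D₀ + D₁ + D₂ ≤ 0, then either D₁ < 0, or else D₂ < 0 and A{ℓ/P} < p. This leaves four possibilities.

1. *D₁ < 0.* Then D₀ ≤ 2P, so ℓ/P ≤ min(ℓ, Λ^ν). By (5.5), the probability is at most min(μ,ν)/2 + o(1).
2. *D₁ ≥ 0 and P ≤ ℓ.* Then ℓ/P ∈ [1,Λ] has fractional part below Λ^{−δ}. The probability is at most Λ^{−δ}(1+ln Λ)/ln Λ = o(1).
3. *D₁ ≥ 0 and ℓ < P ≤ Φ.* Then ℓ < p, and D₂ < 0 has conditional probability ℓ/p. Averaging over p gives at most 1/(δ ln Λ) = o(1).
4. *D₁ ≥ 0 and P > max(ℓ,Φ).* Then P > Φ max(1, ℓΛ^{−δ}), which has probability at most max(ν−μ,0) + δ. The event D₂ < 0 is independent of P and contributes a factor of at most 1/2 + o(1).

Thus, for large Λ, the oscillating profile fails with probability at most 16δ on a long pair and at most ν/2 + 20δ on a short pair.

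**The mixture.** Use the climbing profile with probability ν/(2+ν), and the oscillating profile otherwise. Since

$$\Big(1-\frac{\nu}{2+\nu}\Big)\frac\nu2=\frac{\nu}{2+\nu},$$

either kind of pair fails with probability at most ν/(2+ν) + 23δ. A small enough δ gives (c). □

### 5.4. Complexity results

**THEOREM 5.5.** *Let 0 ≤ ρ < 1/3 and a > α(ρ). There is a constant C = C(ρ,a) with the following property. Consider problem (1.1) under Assumption 1, and let the reports satisfy Condition 1. If N ≥ Cw(nT)^a, then the algorithm in Figure 3.1 visits an ε-stationary point with probability at least $1-e^{-\sqrt{N/w}}$.*

*Proof.* Taking C large makes X = N/w as large as needed below. Define the *advantage* of a set of reports as the number of correct ones minus the number of false ones. By Condition 1, the whole run has advantage at least (1−2ρ)N.

Call a round *bad* if no pool point is ε-stationary, but |∇f(z)ᵀd| < τ for some pool point z. For a fixed unit vector e and 0 < c < 1, we have Pr(|eᵀd| < c/√n) ≤ c. So each round is bad with conditional probability at most δ. By the Azuma–Hoeffding inequality, at most 2δR rounds are bad, except with probability exp(−2δ²R).

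For round i, let Y_i be the score minus θ of the certificate archived in that round, or zero if there is none. Just before the draw in Step 4, its conditional expectation is

$$\bar Y_i=\frac1E\sum_{\text{certificates of round }i}(\text{score}-\theta).$$

The Y_i lie in an interval of length two. Hence ΣȲ_i ≤ ΣY_i + δR, except with probability exp(−δ²R/2).

Suppose that neither exceptional event occurs and that no visited point is ε-stationary. We derive a contradiction. Note that every pool point is visited.

In a round that is not bad, the derivative of f along each segment of trial points has constant sign and magnitude at least τ − LJΔ = τ/2. The lists of that round are therefore γ-separated, with γ = τΔ/2. Moreover,

$$F/\gamma=4JM^2nT/\delta^2\le X^{1/a+o(1)}.$$

By Lemma 5.1, the hypothesis of Lemma 5.2 holds for large X, since κ > 1/a. That lemma gives ΣY_i ≤ 4δR, and so ΣȲ_i ≤ 5δR.

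Correct arrows follow a linear order, namely the order of f with ties broken by number. So each cycle removed by rule (a) contains a false arrow. In a round that is not bad, each pair removed by rule (b) also contains one. The advantage of each such group is at most a third of its size, and hence at most θ times its size.

The advantage of a certificate is at most V times its score. Together with (3.2), this bounds the advantage of round i by

$$Q\big(\theta+\delta+\bar Y_i+\mathbf 1_{i\text{ bad}}\big).$$

Sum over the rounds, and add the fewer than Q ≤ δN final reports. The total advantage is at most (θ+9δ)N, which is less than (1−2ρ)N. This is the desired contradiction.

The failure probability is thus at most 2exp(−δ²R/2). Since R = X^{1−o(1)}, this is at most exp(−√X) for large X. □

**THEOREM 5.6.** *Let 0 < ρ < 1 and a ≥ 1, with a < α(ρ) if ρ < 1/3. There are constants c, C > 0, depending only on ρ and a, with the following property. Suppose T ≥ C, n ≥ C ln² T, and N ≤ T^a. For every randomized comparison method, there are a function satisfying Assumption 1 and an adversary satisfying Condition 1 for which the method visits no ε-stationary point with probability at least c.*

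*Proof.* The hypothesis on a allows us to choose ν ∈ (0,1) and ρ′ such that

$$a(1-\nu)<1,\qquad \frac{\nu}{2+\nu}<\rho'<\rho .$$

Fix a large even B. Let D be the least integer with (B/2)^D > 2T^a + 1. Put Λ = (21B+2)^D and m = ⌈4 log₂ Λ⌉.

Independently, draw h from Lemma 5.3, a profile (φ,b) from Lemma 5.4, and uniform phases ϑ₁, …, ϑ_m ∈ [0,2π). Introduce m further variables ξ, which start at zero, and define

$$f(x,\xi)=-\varphi(-h(x))+\frac{c_1}{m}\,b(-h(x))\sum_{i=1}^m\sin(\xi_i+\vartheta_i).\tag{5.6}$$

Here c₁ ∈ (0, 1/10] is a constant with c₁|b′| ≤ 1/2. The dimension is (BD+1)m = O(ln² T). Any additional variables are ignored.

*Parameters.* By the two lemmas, f has gradient Lipschitz constant $L_0=O(c_0^D)$ and initial gap at most F₀ = O(Λ^{1−ν} ln Λ). Set ε₀ = c₁/(2m). As T → ∞,

$$\frac{\ln(L_0F_0/\varepsilon_0^2)}{\ln T}\le a\,\frac{(1-\nu)\ln(21B+2)+\ln c_0}{\ln(B/2)}+o(1).$$

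The first term on the right tends to a(1−ν) < 1 as B → ∞. So, for a suitable fixed B and all large T, we have L₀F₀/ε₀² ≤ T.

Multiply f by ε²L₀/(ε₀²L), multiply its argument by Lε₀/(L₀ε), and translate the starting point. The result satisfies Assumption 1, and the tolerance ε₀ becomes ε. It therefore suffices to work with (5.6) and ε₀.

*False reports.* Let only one worker report, and consider the run in which it compares values of h instead of values of f. The pairs in this run are independent of the profile and the phases. A report is correct whenever the profile preserves the two values of −h. By Lemma 5.4(c) and Markov's inequality, more than ρN reports are false with probability at most ρ′/ρ.

*Visited points.* By Lemma 5.3(c), with probability 1−o(1) all visited points satisfy ‖∇h‖ ≥ 1/5. There are at most 2N+1 of them. Consider one such point.

If φ′(−h) ≥ 1 there, then ‖∇ₓf‖ ≥ 1/10 > ε₀. Otherwise b(−h) ≥ 1, and ‖∇_ξ f‖ > ε₀ unless |cos(ξ_i+ϑ_i)| ≤ 1/2 for all i. That event has probability 3^{−m}, and (2N+1)3^{−m} = o(1).

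Thus, with probability at least 1 − ρ′/ρ − o(1), the run has at most ρN false reports and visits no ε₀-stationary point. By averaging, the same bound holds for some fixed choice of h, profile, and phases. Let the adversary answer according to h as long as Condition 1 permits, and truthfully afterward. This proves the theorem with c = (1−ρ′/ρ)/2. □

The last result concerns the model in which a job is a single point and a correct report is its function value. Its proof is in Appendix A.

**THEOREM 5.7.** *Let ρ < 1/2. Consider problem (1.1) under Assumption 1, with numerical reports satisfying Condition 1, and suppose the manager knows f(x₀). There are a constant C = C(ρ) and a deterministic method that outputs an ε-stationary point whenever N ≥ C(n+w)T.*

## 6. Conclusions

Among comparison methods whose cost is polynomial in the dimension and whose failure probability tends to zero, the optimal exponent of 1/ε is 2(1−ρ)/(1−3ρ) for 0 < ρ < 1/3. For ρ ≥ 1/3 there is no finite exponent. Numerical reports with a trusted initial value retain the exponent 2 for every ρ < 1/2. So the value stored with a checkpoint gives a polynomial advantage at every positive fault rate in that range.

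The lower bound concerns faults in individual comparisons. A manager that receives numbers and compares them itself has the information assumed in Theorem 5.7. On the runs that defeat a method in Theorem 5.6, the reports are repeatable and transitive, since they all come from one decoy function. Repeating jobs and checking for cycles therefore do not reveal them.

Several questions remain. The constant c in Theorem 5.6 depends on ρ and a, so the exponent for a fixed success probability, such as 2/3, is not determined here. Neither is the exponent for deterministic methods or for fixed dimension. Theorem 5.5 tolerates unbounded delays, but its factor w means that it gives no parallel speedup. Bound constraints are not treated.

## Appendix A. Numerical Reports

We prove Theorem 5.7. The method estimates gradients by voting and backtracks on inconsistent results, in the spirit of [5].

**Polls.** Put δ = (1−2ρ)/5, p = ⌈n/δ⌉, and W = ⌈(n+w)/δ⌉. Fix v₁, …, v_p in the unit ball such that any n+1 of them are affinely independent.

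A *poll* at y assigns the points y + hv_i cyclically. An affine function *agrees* with a report on one of these jobs if it is within Lh²/2 of the reported value. The poll stops as soon as some affine function agrees with (t+W)/2 of the t reports received since the poll began. It returns the value and gradient of that function at y.

Call the poll *sound* if both are within η of the true ones, where η > 0 is fixed below. The linear Taylor model agrees with every correct report on a job of the poll. So, for small enough h, any affine function that agrees with correct reports at n+1 distinct points gives a sound result.

Suppose e of the t reports are false. At most w reports concern earlier polls, so the Taylor model agrees with at least t−e−w of them. At all times, therefore,

$$t-2e\le W+2w.$$

For a completed poll we have t ≥ W ≥ w/δ, so this is at most W + 2δt. Each point is assigned at most (t+w)/p + 1 times, so an unsound poll satisfies

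$$\frac{t+W}2\le e+n\Big(\frac{t+w}p+1\Big)\le e+\delta(t+W).$$

Hence t − 2e ≤ −W + 4δt for an unsound poll.

Let N_s and N_u count the completed sound and unsound polls. Summing over the run gives (1−2ρ)N ≤ W(N_s−N_u) + 4δN + 2W, that is,

$$N_s-N_u\ge\delta N/W-2.\tag{A.1}$$

**Backtracking.** Put γ = ε²/(16L). Choose η so that (2N+1)η ≤ ε/2 and (2 + ε/(2L))η ≤ γ. Keep a stack of poll results, with heights numbered from zero. The lowest entry whose gradient estimate has norm at most ε/2, if there is one, is the *candidate*.

- If there is no candidate, poll at x₀ when the stack is empty. Otherwise poll at y − (ε/(2L))g/‖g‖, where y and g come from the top entry. Push the result at height i if its value is at most f(x₀) − iγ + η.
- If there is a candidate, poll at its point. Push the result if its gradient is within 2η of that of the top entry.

A result that is not pushed is discarded, together with the top entry if there is one.

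From a sound top entry, the step in the first rule reduces f by at least 2γ − ηε/(2L). So, under either rule, a sound result is pushed whenever the top entry is sound or the stack is empty. Every discard therefore removes at least as many unsound results as sound ones. The final stack has at least N_s−N_u sound entries.

Consider a sound entry below the candidate, or anywhere in the stack if there is no candidate. Its height is at most (F+2η)/γ ≤ 16T+1. By (A.1), once N > W(16T+4)/δ there must be a candidate with a sound entry at or above it. At the candidate's point,

$$\|\nabla f\|\le\varepsilon/2+(2N+1)\eta\le\varepsilon.$$

The method outputs this point. □

## REFERENCES

[1] J. Alwen, J. Blocki, and B. Harsha, *Practical graphs for optimal side-channel resistant memory-hard functions*, in Proc. ACM Conference on Computer and Communications Security, 2017.

[2] E. H. Bergou, E. Gorbunov, and P. Richtárik, *Stochastic three points method for unconstrained smooth minimization*, SIAM Journal on Optimization, 30 (2020).

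[3] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, *Lower bounds for finding stationary points I*, Mathematical Programming, 184 (2020).

[4] M. Charikar, K. Makarychev, and Y. Makarychev, *On the advantage over random for maximum acyclic subgraph*, in Proc. IEEE Symposium on Foundations of Computer Science, 2007.

[5] U. Feige, P. Raghavan, D. Peleg, and E. Upfal, *Computing with noisy information*, SIAM Journal on Computing, 23 (1994).

[6] S. Gratton, C. W. Royer, L. N. Vicente, and Z. Zhang, *Direct search based on probabilistic descent*, SIAM Journal on Optimization, 25 (2015).

[7] V. Guruswami, R. Manokaran, and P. Raghavendra, *Beating the random ordering is hard: Inapproximability of maximum acyclic subgraph*, in Proc. IEEE Symposium on Foundations of Computer Science, 2008.

[8] P. D. Hough, T. G. Kolda, and V. J. Torczon, *Asynchronous parallel pattern search for nonlinear optimization*, SIAM Journal on Scientific Computing, 23 (2001).

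[9] K. G. Jamieson, R. D. Nowak, and B. Recht, *Query complexity of derivative-free optimization*, in Advances in Neural Information Processing Systems 25, 2012.

[10] T. G. Kolda, *Revisiting asynchronous parallel pattern search for nonlinear optimization*, Tech. Rep. SAND2004-8055, Sandia National Laboratories, 2004.

[11] A. Pelc, *Searching games with errors—fifty years of coping with liars*, Theoretical Computer Science, 270 (2002).

[12] A. Saha, T. Koren, and Y. Mansour, *Dueling convex optimization*, in Proc. International Conference on Machine Learning, 2021.

[13] K. Scheinberg and M. Xie, *Stochastic adaptive optimization with unreliable inputs: A unified framework for high-probability complexity analysis*, arXiv:2511.19411.

[14] J. Spencer and P. Winkler, *Three thresholds for a liar*, Combinatorics, Probability and Computing, 1 (1992).

[15] L. G. Valiant, *Graph-theoretic arguments in low-level complexity*, in Proc. Mathematical Foundations of Computer Science, 1977.

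[16] L. N. Vicente, *Worst case complexity of direct search*, EURO Journal on Computational Optimization, 1 (2013).

[17] *Finding stationary points in fixed dimension: The optimality of gradient descent and the power of randomization*, arXiv:2612.42959.
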